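# Matrix denoising: the exact tail condition for a universal phase, and efficient estimators beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wishart matrix of extensive rank is observed through additive GOE noise. The entries of its factor are i.i.d., with a fixed symmetric law of unit variance. The limiting error of the spectral denoiser of Bun, Allez, Bouchaud and Potters is the same for all such laws. We prove that this denoiser is asymptotically Bayes-optimal at all sufficiently large noise levels if $\mathbb P(|X|\ge t)=O(t^{-4}\log t)$, and at no noise level otherwise. For power-law tails with exponent in $(2,4)$ we give a cubic-time estimator with a strictly smaller limiting error, for every aspect ratio and noise level. Finally, given any aspect ratio, noise level and positive target error, we construct a law of this kind for which a polynomial-time estimator reaches the target.

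## I. Introduction

Let $X$ be an $n\times r$ matrix with i.i.d. entries, where $r$ is proportional to $n$. The problem studied here is the estimation of a normalized version $S$ of $XX^T$ from $Y=S+Z$, where $Z$ belongs to the Gaussian Orthogonal Ensemble (GOE). The reference estimator is due to Bun, Allez, Bouchaud and Potters (BABP) [2]. It keeps the eigenvectors of $Y$ and shrinks its eigenvalues. For Gaussian $X$ the problem is orthogonally invariant, and this estimator is asymptotically optimal [1,3,4].

Semerjian [1] conjectured that it remains optimal for any centered law of unit variance with moments of all orders. The weak form of his conjecture concerns polynomial estimators of bounded degree, and the strong form concerns all estimators. Camilli and Mézard [5] found numerically that an exponential-time procedure does better for some discrete priors. Barbier, Camilli, Ko and Okajima [6] then disproved the strong form for discrete priors at low noise. For sub-Gaussian priors they proposed, from simulations and mean-field arguments, that there is a universal phase at high noise, in which BABP is optimal, and that improving on BABP outside this phase is computationally hard. Non-Gaussian noise raises different questions, for which we refer to [1,7].

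The conjecture is motivated in [1] by the universality of spectra, and the Marchenko–Pastur law needs only a finite variance. We therefore ask how far the moment assumption can be relaxed. For symmetric laws we find the necessary and sufficient tail condition for a universal phase to exist. It is slightly weaker than a finite fourth moment. In particular we obtain the high-noise phase predicted in [6] for all symmetric sub-Gaussian laws. For power laws with exponent in $(2,4)$ there is no universal phase, and BABP can moreover be beaten efficiently. We are not aware of an earlier polynomial-time estimator with this property for centered i.i.d. factors, proportional rank and GOE noise.

We take from [1] the idea of using symmetry to constrain the optimal estimator. Since our priors are not orthogonally invariant, we measure the lack of symmetry by the commutator of $Y$ with the posterior mean. The proof of optimality also uses an overlap bound of El Alaoui, Krzakala and Jordan [8] for the rank-one model. Our algorithm is a truncated power iteration, as in sparse principal component analysis [9,10], run on fresh rows with a growing support. Its progression from large to small entries recalls power allocation in superposition codes [11]. The measure of non-Gaussianity that we exploit, and the use of characteristic functions, come from independent component analysis [12,13], where heavy tails were studied in [14].

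Section II states the results, and Section III collects the spectral facts that hold under a finite variance. Section IV proves the tail criterion, and Section V constructs the efficient estimators. Section VI lists what remains open. Two estimates on the rank-one model are proved in the Appendix.

## II. Main results

### A. Assumptions

The entries of $X$ are i.i.d. with a law $\nu$ that is symmetric, has variance one, and does not depend on $n$. We let $n/r\to\alpha\in(0,\infty)$ and set
$$S=\frac{XX^T-r\mathbb 1}{\sqrt{nr}},\qquad Y=S+Z .$$
The matrix $Z$ is symmetric and independent of $X$. Its entries on and above the diagonal are independent centered Gaussians, with variance $\Delta/n$ off the diagonal and $2\Delta/n$ on it. The noise level $\Delta>0$ is fixed. Estimators may depend on $\nu,\alpha,\Delta$.

We write $\mathrm{tr}=\frac1n\mathrm{Tr}$, $|A|^2=\mathrm{tr}\,AA^T$ and $\|A\|_{L^2}^2=\mathbb E|A|^2$. The operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The error of an estimator is $\mathrm{MSE}(\hat S)=\|S-\hat S(Y)\|_{L^2}^2$. Estimating $S$ is equivalent to estimating $Z$, so the minimal error is
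$$\mathrm{MMSE}_n=\|Z-\mathbb E[Z|Y]\|_{L^2}^2 .$$
It is finite even if $\nu$ has no fourth moment.

### B. The BABP denoiser

Let $\mu_Y$ be the free convolution of the centered Marchenko–Pastur law of $S$ with the semicircle law of variance $\Delta$. Denote its density by $\rho_Y$ and its Cauchy transform by $g$. The BABP estimator is $Y-\tilde{\mathcal D}(Y)$, where $\tilde{\mathcal D}(\lambda)=2\Delta\,\mathrm{Re}\,g(\lambda-i0)$. Its predicted error [1,3,4] is
$$\mathrm{MSE}_{\rm BABP}=\Delta-\int\tilde{\mathcal D}^2\,d\mu_Y=\Delta-\frac{4\pi^2}{3}\Delta^2\int\rho_Y^3\,d\lambda .\tag{1}$$
This depends only on $(\alpha,\Delta)$.

### C. The tail condition

Let $p(t)=\mathbb P(|X_{11}|\ge t)$ and define
$$K(\nu)=\sup_{t>0,\ p(t)>0}\ \frac{t^4\,p(t)}{\log(e/p(t))}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following statements hold under the assumptions of Section II A.*

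*(a) The error of the BABP estimator converges to $\mathrm{MSE}_{\rm BABP}$.*

*(b) If $\Delta>C\alpha K(\nu)$, then $\mathrm{MMSE}_n\to\mathrm{MSE}_{\rm BABP}$.*

*(c) If $\alpha K(\nu)>C(1+\alpha+\Delta)$, then $\limsup\mathrm{MMSE}_n<\mathrm{MSE}_{\rm BABP}$.*

The function $x/\log(e/x)$ is increasing. Also, either $p(t)\le t^{-4}$ or $\log(e/p(t))\le\log(et^4)$. These two remarks show that
$$K(\nu)<\infty\iff p(t)=O(t^{-4}\log t)\quad\text{as }t\to\infty.\tag{2}$$
Thus BABP is asymptotically optimal for all large $\Delta$ if (2) holds, and for no $\Delta$ if it fails. For example, a normalized Student law has a universal phase exactly when it has at least four degrees of freedom.

When $K(\nu)$ is finite and exceeds $2C(1+1/\alpha)$, the theorem places the change of behavior at $\Delta\asymp\alpha K(\nu)$, up to absolute constants. The Rademacher–Bernoulli law with a fraction $\rho$ of non-zero entries has $K=1/(\rho\log(e/\rho))$.

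### D. Efficient estimators

We say that $\nu$ has *tail exponent* $\beta$ if $c_-t^{-\beta}\le p(t)\le c_+t^{-\beta}$ for all $t\ge1$, with constants $c_\pm>0$.

**Theorem 2.** *Let $\nu$ be symmetric, with variance one and tail exponent $\beta\in(2,4)$. For every $\alpha,\Delta>0$ there is an estimator such that*
$$\limsup\mathrm{MSE}(\hat S)<\mathrm{MSE}_{\rm BABP}.$$
*It uses $O(n^3)$ elementary operations on real numbers and two diagonalizations. It also computes at most $n$ unit vectors with the following property, for some $c>0$ and with probability tending to one: for at least $cn$ columns of $X$, one of these vectors has a scalar product with the column of modulus at least $c\sqrt n$.*

We do not quantify the gain in Theorem 2. The next example shows that it can be almost the whole error.

**Theorem 3.** *For every $\alpha,\Delta,\delta_0>0$ there are a symmetric law of variance one and tail exponent $3$, and a polynomial-time estimator, such that $\limsup\mathrm{MSE}(\hat S)\le\delta_0$. The law and the exponent of the running time depend on $\alpha,\Delta,\delta_0$, but not on $n$.*

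## III. Spectral estimators under a finite variance

The Marchenko–Pastur theorem holds under our assumptions [15]. Setting the $o(n)$ outlying eigenvalues of $S$ to zero changes the resolvent $G(z)=(z-Y)^{-1}$ by a bounded matrix of rank $o(n)$. The asymptotic freeness of the GOE from independent bounded matrices [16] therefore applies. The spectral law of $Y$ tends to $\mu_Y$ in probability, and $\mathbb E\,\mathrm{tr}$ of any product of $Z$'s and resolvents tends to its value $\tau$ in the free model.

Write $G,G',g,g'$ for the values at two non-real points $z,z'$. Integration by parts with respect to the semicircular variable $Z$ gives $\tau(ZGG')=\Delta(g+g')\tau(GG')$, and
$$\tau(ZG)=\Delta g^2,\qquad\tau(ZGZG')=\Delta gg'+\Delta^2(g+g')^2\,\tau(GG').\tag{3}$$

Biane [17] showed that $g$ is bounded, that it extends continuously to the real axis from either side, and that $\rho_Y^3$ is Lipschitz with a constant $O(\Delta^{-2})$. Hence $\tilde{\mathcal D}$ belongs to $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity. Since $\mu_Y$ is weakly continuous in $\Delta$, it also follows that (1) is continuous in $\Delta$.

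The support of $\mu_Y$ lies in $(-B,B)$, where $B=3+\sqrt\alpha+2\sqrt\Delta$. Fix an odd function $\chi\in C_0(\mathbb R)$ that equals the identity on $[-B,B]$ and satisfies $0\le\chi(\lambda)\le\min(\lambda,B)$ for $\lambda\ge0$. Let $S^\circ$ be $S$ with its diagonal set to zero, and let $Y^\#=S^\circ+Z$.

**Lemma 1.** *Let $Y'$ be either $Y$ or $Y^\#$. Then*
$$\|Z-\tilde{\mathcal D}(Y')\|_{L^2}^2\to\mathrm{MSE}_{\rm BABP},\qquad\mathbb E\big[(1+\|Z\|^2)\,|Y^\#-\chi(Y')|^2\big]\to0 .$$

*Proof.* Each $S_{ii}$ tends to zero in probability. So $Y-Y^\#$ is the sum of a matrix of arbitrarily small norm and a matrix of expected rank $o(n)$. It follows that $\|f(Y)-f(Y^\#)\|_{L^2}\to0$ for $f(\lambda)=(z-\lambda)^{-1}$. These functions span a dense subspace of $C_0(\mathbb R)$, so the same holds for all $f\in C_0(\mathbb R)$.

The boundary values of $\Delta g^2$ show that it is the Cauchy transform of $\tilde{\mathcal D}\,d\mu_Y$. By (3) and density, $\mathbb E\,\mathrm{tr}\,Zf(Y)\to\int f\tilde{\mathcal D}\,d\mu_Y$ for all $f\in C_0(\mathbb R)$. Taking $f=\tilde{\mathcal D}$ proves the first claim.

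We have $(\lambda-\chi(\lambda))^2\le\lambda^2-\chi(\lambda)^2$. Both $\mathbb E\,\mathrm{tr}(Y^\#)^2$ and $\mathbb E\,\mathrm{tr}\,\chi(Y^\#)^2$ tend to $1+\Delta$. Hence $\|Y^\#-\chi(Y')\|_{L^2}\to0$. The event $\|Z\|>3\sqrt\Delta$ contributes $o(1)$ to the weighted expectation, because $Z$ is independent of $S^\circ$ and $\|S^\circ\|_{L^2}\le1$. ∎

This proves Theorem 1(a). Let $m_n=\|Z-\mathbb E[Z|Y^\#]\|_{L^2}^2$. This is the minimal error on $S^\circ$ given the off-diagonal part of $Y$. Estimating $S_{ii}$ by $Y_{ii}$ and using the lemma, we obtain
$$\mathrm{MMSE}_n-2\Delta/n\le m_n\le\mathrm{MSE}_{\rm BABP}+o(1).\tag{4}$$

## IV. Bayes-optimality and the tail of the prior

### A. Failure of optimality

We prove Theorem 1(c) by contraposition. In this subsection $C$ denotes absolute constants. Suppose that $\limsup\mathrm{MMSE}_n\ge\mathrm{MSE}_{\rm BABP}$, and put $\hat Z=\mathbb E[Z|Y^\#]$. By (4), Lemma 1 and Pythagoras' theorem, $\|\hat Z-\tilde{\mathcal D}(Y^\#)\|_{L^2}\to0$ along a subsequence. We work along this subsequence. Write
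$$[Y^\#,\hat Z]=[\chi(Y^\#),\hat Z-\tilde{\mathcal D}(Y^\#)]+[Y^\#-\chi(Y^\#),\hat Z].$$
Since $\|\hat Z\|^2\le\mathbb E[\|Z\|^2\,|\,Y^\#]$, Lemma 1 gives $\|[Y^\#,\hat Z]\|_{L^2}\to0$.

We first deduce that the law of $Y^\#$ is close to an invariant one. Let $P$ be its density, and let $\bar P(y)=\mathbb E_OP(OyO^T)$ with $O$ uniform on $SO(n)$. The logarithmic Sobolev inequality on this group [18] states that
$$\mathrm{Ent}(f)\le\frac Cn\,\mathbb E_O\frac{\|\nabla f\|_F^2}{f}$$
for smooth positive $f$. Apply it to $f(O)=P(OyO^T)$ and integrate over $y$. Since $\nabla\log P=-\frac n{2\Delta}\hat Z$, the result is
$$\mathrm{KL}(P\|\bar P)\le\frac{Cn^2}{\Delta^2}\,\|[Y^\#,\hat Z]\|_{L^2}^2=o(n^2).\tag{5}$$

We now compare $P$ and $\bar P$ on a statistic that sees the large entries of $X$. Fix $t>0$ with $p=p(t)>0$, and let $L=\min(n,r)$. Let $\mathcal U$ be the set of matrices $U\in\{0,\pm1\}^{n\times L}$ that have at most $2pnL$ non-zero entries and satisfy $\|UU^T\|_F^2\le3Ln^2p^2$. Then $\log|\mathcal U|\le CnLp\log(e/p)$. Define
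$$H(y)=\chi(y)-(\mathrm{tr}\,\chi(y))\mathbb 1,\qquad F(y)=\max_{U\in\mathcal U}\mathrm{Tr}\,U^TH(y)U\ge0 .$$

For fixed $y$ and $U$, the function $O\mapsto\mathrm{Tr}\,U^TOH(y)O^TU$ is centered and $4B\|UU^T\|_F$-Lipschitz. By Herbst's argument it is sub-Gaussian with variance proxy $CB^2Lnp^2$. Insert this in the entropy inequality $s\,\mathbb E_PF\le\mathrm{KL}(P\|\bar P)+\log\mathbb E_{\bar P}e^{sF}$, bound the maximum by a sum, and optimize over $s>0$. With (5) we get
$$\mathbb EF(Y^\#)\le CB\,nL\,p^{3/2}\sqrt{\log(e/p)}+o(n^2).\tag{6}$$

For a lower bound take $U_{i\mu}=\mathrm{sign}(X_{i\mu})\mathbb 1(|X_{i\mu}|\ge t)$ for $\mu\le L$. Its entries are bounded, centered and i.i.d. with variance $p$. Hence $\|UU^T\|_F^2/(Ln^2p^2)\to1+\lim L/n\le2$ in probability, and $\mathbb P(U\in\mathcal U)\to1$. The complementary event is negligible because $|\mathrm{Tr}\,U^THU|\le2BnL$.

Moreover $\|H(Y^\#)-Y^\#\|_{L^2}\to0$ and $\mathbb E\|UU^T\|_F^2=O(n^3)$. Therefore
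$$\mathbb EF(Y^\#)\ge\mathbb E\,\mathrm{Tr}\,U^TS^\circ U-o(n^2)=\frac{Ln(n-1)}{\sqrt{nr}}\,\big(\mathbb E\,U_{11}X_{11}\big)^2-o(n^2).$$
Here $\mathbb E\,U_{11}X_{11}\ge pt$. Comparison with (6) yields $\alpha pt^4\le CB^2\log(e/p)$. As $t$ was arbitrary, $\alpha K(\nu)\le C(1+\alpha+\Delta)$. ∎

### B. Optimality for smooth bounded priors

Call $\nu$ *smooth* if it has a compactly supported $C^1$ density with finite Fisher information. In that case $\sigma(x)=-\nu'(x)/\nu(x)-x$ is odd, belongs to $L^2(\nu)$, and is orthogonal to $x$.

In the rank-one model one observes $\sqrt{\lambda_n/n}\,xx^T+\sqrt{n/\Delta}\,Z$, where $x\sim\nu^{\otimes n}$. We write $\langle\cdot\rangle$ for its posterior average. The following lemma is proved in the Appendix.

**Lemma 2.** *There is an absolute constant $C$ such that, if $\nu$ is smooth and $\lambda_n\to\lambda<1/(CK(\nu))$, then $\mathbb E\langle x_1\sigma(x_n)\rangle^2=O(n^{-4/3})$.*

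Assume that $\nu$ is smooth and $\Delta>C\alpha K(\nu)$, and now put $\hat Z=\mathbb E[Z|Y]$. Let $F$ be a smooth compactly supported function, and let $O_\phi$ be the rotation of angle $\phi$ in the coordinate plane $(1,n)$. We compute the derivative of $\mathbb EF(O_\phi YO_\phi^T)$ at $\phi=0$ in two ways.

Integration by parts against the Gaussian density of $Y$ given $S$ yields $\pm\frac n\Delta\mathbb E[F(Y)[Y,Z]_{1n}]$. On the other hand, $Z$ is invariant in law, so we may rotate $X$ alone and integrate by parts against $\nu$. Since $F$ is arbitrary, equating the two expressions gives
$$\frac n\Delta[Y,\hat Z]_{1n}=\pm\sum_{\mu=1}^r\mathbb E\big[X_{1\mu}\sigma(X_{n\mu})-X_{n\mu}\sigma(X_{1\mu})\,\big|\,Y\big].$$
The $L^2$ norm of the $\mu$-th term can only increase if all the other columns are revealed. What remains is then the rank-one model with $\lambda_n=n/(r\Delta)$. By Lemma 2, $\mathbb E[Y,\hat Z]_{1n}^2=O(n^{-4/3})$. The commutator has zero diagonal, so exchangeability gives
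$$\|[Y,\hat Z]\|_{L^2}^2=O(n^{-1/3}).\tag{7}$$

It remains to see that (7) prevents $\hat Z$ from improving on BABP. Work in an eigenbasis of $Y$, with eigenvalues $\lambda_i$. For $\eta>0$ let
$$k_{ij}=\frac{4\eta^2}{(\lambda_i-\lambda_j)^2+4\eta^2},\qquad V_{n,\eta}=\mathbb E\,\frac1n\sum_{i,j}k_{ij}Z_{ij}^2 .$$
We have $k_{ij}\le1$ and $1-k_{ij}\le|\lambda_i-\lambda_j|/(4\eta)$. The Cauchy–Schwarz inequality gives
$$\|\hat Z\|_{L^2}^2=\mathbb E\,\mathrm{tr}\,Z\hat Z\le V_{n,\eta}^{1/2}\,\|\hat Z\|_{L^2}+\frac1{4\eta}\|Z\|_{L^2}\|[Y,\hat Z]\|_{L^2}.$$
By the residue theorem, $V_{n,\eta}=\frac\eta\pi\int\mathbb E\,\mathrm{tr}[ZG(\lambda+i\eta)ZG(\lambda-i\eta)]\,d\lambda$. Since $\nu$ is bounded, the moments of $\|Y\|$ are bounded, and we may pass to the limit using (3):
$$\lim_nV_{n,\eta}=\frac{\eta\Delta}\pi\int|g(\lambda-i\eta)|^2d\lambda+\frac{4\Delta^2}\pi\int(\mathrm{Re}\,g(\lambda-i\eta))^2\,\mathrm{Im}\,g(\lambda-i\eta)\,d\lambda .$$
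As $\eta\to0$ this tends to $\int\tilde{\mathcal D}^2d\mu_Y$. Thus $\limsup\|\hat Z\|_{L^2}^2\le\int\tilde{\mathcal D}^2d\mu_Y$. Since $\mathrm{MMSE}_n=\|Z\|_{L^2}^2-\|\hat Z\|_{L^2}^2$, equation (4) shows that both $\mathrm{MMSE}_n$ and $m_n$ converge to $\mathrm{MSE}_{\rm BABP}$.

### C. Optimality for general priors

Let $K(\nu)<\infty$. From $\log(e/p)\le3p^{-1/3}$ we get
$$p(t)\le(3K(\nu))^{3/4}\,t^{-3}.\tag{8}$$
Since $\int_0^\infty2tp(t)\,dt=1$, this implies $K(\nu)\ge1/27$.

Approximate $x\sim\nu$ by $x'=(x\mathbb 1(|x|\le T)+\epsilon v)/s_0$. Here $v$ is independent of $x$ with density $\cos^2(\pi v/2)$ on $[-1,1]$, and $s_0$ normalizes the variance. The law $\tilde\nu$ of $x'$ is smooth, and $\delta^2=\mathbb E(x-x')^2$ is as small as we wish. For large $T$ and small $\epsilon$, the event $|x'|\ge t\ge4$ implies $|x|\ge t/2$. Hence
$$K(\tilde\nu)\le\max(256,16K(\nu))\le CK(\nu).$$
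Section IV B therefore applies to all these approximations on a common range $\Delta>C\alpha K(\nu)$.

We transfer the result through the mutual information. Let $Y_s^\circ$ be the off-diagonal part of the observation at noise level $1/s$, and let $i_\nu(s)=n^{-2}I(X;Y_s^\circ)$. We use the following form of the I-MMSE identity [19]. If $A_0,A_1$ are square-integrable random vectors, $A_t=(1-t)A_0+tA_1$, and $\xi$ is an independent standard Gaussian vector, then
$$\frac d{dt}I(A_t;A_t+\xi)=\mathbb E\big[(A_1-A_0)\cdot(A_t-\mathbb E[A_t|A_t+\xi])\big].$$
Applied to a rescaling of the signal, it gives $i_\nu'=m_n/4$. Next couple the two factor matrices entry by entry. Then $\mathbb E(S_{ij}-S'_{ij})^2\le4\delta^2/n$ for $i\ne j$, and the identity gives $|i_\nu(s)-i_{\tilde\nu}(s)|\le s\delta$. Letting $n\to\infty$ and then $\delta\to0$, we find
$$i_\nu(s)\to\frac14\int_0^s\mathrm{MSE}_{\rm BABP}(\alpha,1/s')\,ds'\qquad\text{for }s<\frac1{C\alpha K(\nu)}.\tag{9}$$

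Finally fix $\Delta$ in this range, and let $d$ be the diagonal of $Y$. The $\mathbb E|Y_{ii}|$ are bounded, so the differential entropies of the $Y_{ii}$ are bounded above, and $I(X;d)=O(n\log n)$. Hence $j(s)=n^{-2}I(X;Y_s^\circ\,|\,d)$ also has the limit (9). This function is concave, and $4j'(1/\Delta)$ is the off-diagonal part of $\mathrm{MMSE}_n$. Therefore
$$\mathrm{MMSE}_n\ge\frac4\epsilon\big(j(1/\Delta+\epsilon)-j(1/\Delta)\big).$$
Let $n\to\infty$ and then $\epsilon\to0$. The continuity of (1), together with part (a), proves Theorem 1(b). ∎

## V. Efficient estimators for power-law priors

The following heuristic explains the construction. Suppose that we have located the fraction $p$ of largest entries of one column. These have size $p^{-1/\beta}$. Multiplying their sign vector by $Y$ reveals every other entry of that column with amplitude $p^{1/2-1/\beta}$, against a noise of order one. Entries of size comparable to $p^{-1/\beta}$ thus produce a field of order $p^{1/2-2/\beta}$. For $\beta<4$ and small $p$ this is large, so the located fraction can be doubled.

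Throughout this section $\beta\in(2,4)$. We fix a small $\epsilon>0$ depending only on $\beta$, and set $q=\beta-\epsilon>2$ and $T=n^{1/q}$. The constants implicit in $O(\epsilon)$ depend only on $\beta$. The constants $c,C$ may depend on $\nu,\alpha,\Delta$. The $i$-th row of $X$ is $X_i$.

### A. Discarding rows with very large entries

Call row $i$ *admissible* if $\sqrt{nr}\,Y_{ii}\le T^2$, which the observer can check. Call it *regular* if in addition $\max_m|X_{im}|\le2T$. Both events are unchanged by sign flips of the entries of $X_i$.

Let $\bar X$ be $X$ with the entries of modulus above $2T$ set to zero, and let $C_0=4\max(1,\sqrt\alpha)$. Let $\Omega$ be the event that all admissible rows are regular and $\|\bar X\|\le C_0\sqrt r$.

**Lemma 3.** *For large $n$, $\mathbb P(\Omega^c)\le e^{-n^c}$. Given $X_{i1}=b$, row $i$ is regular with probability $1-o(1)$, uniformly in $|b|\le T/2$.*

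*Proof.* We have $\sqrt{nr}\,Y_{ii}=\sum_m(X_{im}^2-1)+\sqrt{nr}\,Z_{ii}$. Since $q<4$, the last term has modulus at most $T^2/4$, except with probability $e^{-n^c}$. Since $\mathbb E|X_{11}|^q<\infty$, we have $\max_{m\ge2}|X_{im}|=o(T)$ in probability. The Marcinkiewicz–Zygmund law of large numbers gives $\sum_{m\ge2}(X_{im}^2-1)=o(T^2)$ in probability. This proves the second claim.

Suppose that the noise term is bounded as above, and that an admissible row has an entry of modulus above $2T$. Then the sum of $X_{im}^2-1$ over its other entries is below $-T^2$. Choose $q'\in(q,\beta)$. The inequality $e^{-y}\le1-y+y^{q'/2}$ for $y\ge0$ gives $\mathbb Ee^{-s(X_{11}^2-1)}\le\exp(Cs^{q'/2})$. Chernoff's bound with $s=n^{-2/q'}$ and a union bound over the entries show that this happens with probability at most $e^{-n^c}$.

Finally, $\bar X$ has independent symmetric entries, of variance at most one and bounded by $2T$. Corollary 3.12 of [20], applied to its symmetric dilation, states that
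$$\mathbb P\big(\|\bar X\|\ge3\sqrt{\max(n,r)}+s\big)\le(n+r)e^{-cs^2/T^2}.$$
Since $q>2$, this completes the proof. ∎

### B. The selection step

Let $u$ be a unit vector supported on the admissible rows of a set of indices, and computed from the corresponding principal submatrix of $Y$. Its overlaps with the columns form the vector $w=X^Tu/\sqrt r$. On $\Omega$ we have $\|w\|_2\le C_0$.

A *step with parameters $(N,p)$*, where $p\le1/8$, uses a block of $N$ new rows. For each of them it computes
$$h_i=\sqrt n\,(Yu)_i=X_i\cdot w+\sqrt\Delta\,\xi_i .$$
The $\xi_i$ are independent standard Gaussians. The step selects the $M=\lfloor pN\rfloor$ admissible rows with the largest $|h_i|$, and returns
$$u'=M^{-1/2}\sum_{i\text{ selected}}\mathrm{sign}(h_i)\,e_i .$$
If there are too few admissible rows the run is abandoned. We write $w'=X^Tu'/\sqrt r$.

In the analysis we replace "admissible" by "regular", which changes nothing on $\Omega$. Given the past, the new rows are i.i.d. Let $x$ be a generic one, let $h$ be its field, and let $\mathcal R$ be the event that it is regular. Put
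$$h^{(m)}=h-w_mx_m,\qquad Q(\theta)=\mathbb P(\mathcal R,\,h>\theta).$$
Let $\theta$ be the $(M+1)$-th largest value of $|h_i|$ among the regular rows. Chebyshev's inequality for binomial variables shows that, with probability $1-O(1/M)$,
$$p/4\le Q(\theta)\le p.\tag{10}$$

We condition on such a value of $\theta$. The selected vectors $\mathrm{sign}(h_i)X_i$ are then i.i.d., with the law of $x$ given $\mathcal R$ and $h>\theta$. Thus
$$w'=\sqrt{\frac Mr}\,\frac b{Q(\theta)}+f,\qquad b=\mathbb E[x;\,\mathcal R,\,h>\theta],\tag{11}$$
where $f$ is a normalized sum of centered i.i.d. vectors. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\|f\|_q^q\le\frac{Cr^{-q/2}}{Q(\theta)}\sum_m\mathbb E\big[|x_m|^q;\,\mathcal R,\,h>\theta\big].\tag{12}$$
Averaging over the sign of $x_m$ gives
$$b_m=\tfrac12\,\mathrm{sign}(w_m)\,\mathbb E\big[|x_m|;\,\mathcal R,\,|h^{(m)}-\theta|<|w_mx_m|\big].\tag{13}$$

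### C. Growth of the overlap

Fix a column $\mu$. Let $a=|w_\mu|$, and let $w_\perp$ be $w$ with this coordinate removed. We say that $w$ is *aligned with $\mu$ at level $p$* if
$$a\ge p^{1/4},\qquad\|w_\perp\|_\infty\le\kappa a,\qquad\|w_\perp\|_q\le p^{-\epsilon}a .$$

**Lemma 4.** *There is $\kappa\in(0,1)$ such that the following holds for every small enough $p_*>0$ and all large $n$. Let $w$ be aligned at a level $p\in[n^{-\beta/4},p_*]$, with $\|w\|_2\le C_0$. Then a step with parameters $(\lfloor np^\epsilon\rfloor,p)$ satisfies, with probability at least $1-n^{-c}$,*
$$a'\ge(2p)^{1/4},\qquad\frac{\|w'_\perp\|_s}{a'}\le\frac14\,\frac{\|w_\perp\|_s}a+n^{-c}\quad\text{for }s\in\{q,\infty\}.$$
*In particular $w'$ is then aligned with the same column at level $2p$.*

*Proof.* By symmetry take $\mu=1$ and $w_1=a$. The constants $c,C$ below do not depend on $\kappa$ or $p_*$. Since $M\ge n^c$, we may assume (10). Set $t=\theta/a$ and $\eta=1/\beta-1/4>0$.

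*The threshold.* There is a constant $C_1$ such that $\mathbb P(s<x_1\le C_1s)\ge cs^{-\beta}$ for $s\ge1$. By Lemma 3 and the symmetry of $h^{(1)}$, we have $Q(as)\ge cs^{-\beta}$ for $1\le s\le T/(2C_1)$. Since $p^{-1/\beta}\le n^{1/4}=o(T)$, equation (10) implies
$$t\ge cp^{-1/\beta},\qquad\theta\ge cp^{-\eta}.$$

The Fuk–Nagaev inequality [21] states that, for any vector $v$ and any $s>0$,
$$\mathbb P(|x\cdot v|>s)\le C\|v\|_q^q\,s^{-q}+2\exp(-cs^2/\|v\|_2^2).$$
Put $P_0=(p^{-\epsilon}/t)^q+\exp(-p^{-\eta})$. For small $p_*$, each of the following quantities is therefore at most $CP_0$:

- the probability that $h$, that $h^{(m)}$, or that $x\cdot w-w_mx_m$ has modulus above $\theta/4$;
- the number $e^{-\theta^2/(32\Delta)}$;
- the sum $\sum_m\mathbb P(|w_mx_m|>\theta/2)$, by Markov's inequality.

In particular $p/4\le CP_0$, so $t\le Cp^{-1/q-\epsilon}$. The two bounds on $t$ give
$$t=p^{-1/\beta+O(\epsilon)}=o(T),\qquad P_0=p^{1+O(\epsilon)}.$$

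*The mean.* In (13) with $m=1$, keep only the event where $2t<|x_1|\le2C_1t$ and $|h^{(1)}|\le\theta/4$. With Lemma 3 this gives $b_1\ge ct^{1-\beta}$. The first coordinate of the mean term in (11) thus satisfies
$$\bar a:=\sqrt{\frac Mr}\,\frac{b_1}{Q(\theta)}\ge p^{1/2-1/\beta+O(\epsilon)}=p^{1/4-\eta+O(\epsilon)}.\tag{14}$$

For $m\ne1$, the event $|w_mx_m|>\theta/2$ contributes at most $C(|w_m|/\theta)^{\beta-1}$ to (13). On the complementary event, (13) involves only values $h^{(m)}\ge\theta/2$. Because of its Gaussian component, $h^{(m)}$ has a density there that is at most
$$C\,\mathbb P(|x\cdot w-w_mx_m|>\theta/4)+Ce^{-\theta^2/(32\Delta)}\le CP_0 .$$
This second contribution is therefore at most $C|w_m|P_0$. It follows that
$$\frac{|b_m|}{b_1}\le\frac{|w_m|}a\big(C\kappa^{\beta-2}+CaP_0t^{\beta-1}\big)\le\frac{|w_m|}{8a}.\tag{15}$$
For the last inequality we choose first $\kappa$ and then $p_*$, using $a\le C_0$ and $P_0t^{\beta-1}=p^{1/\beta+O(\epsilon)}$.

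*The fluctuation.* If $h>\theta$, then $h^{(m)}>\theta/2$ or $|w_mx_m|>\theta/2$. On $\mathcal R$ we have $|x_m|^q\le2^qn$. So the sum in (12) is at most $CnP_0$, and $\mathbb E\|f\|_q^q\le n^{1-q/2+O(\epsilon)}$. With (14) and $p\ge n^{-\beta/4}$ we get
$$\frac{(\mathbb E\|f\|_q^q)^{1/q}}{\bar a}\le n^{-(1-\beta/4)(1/2-1/\beta)+O(\epsilon)}.$$
For small $\epsilon$, Markov's inequality gives $\|f\|_\infty\le\|f\|_q\le n^{-c}\bar a$ with probability at least $1-n^{-c}$. Together with (11), (14) and (15), this proves the lemma. ∎

The *cascade* applies these steps at levels $p_1,2p_1,4p_1,\dots,p_*$, where $n^{-\beta/4}\le p_1<2n^{-\beta/4}$. It uses disjoint blocks that are fixed in advance. Their total size is at most $Cp_*^\epsilon n$, an arbitrarily small fraction of $n$.

There are $\Theta(\log n)$ steps. Suppose that the starting vector is aligned with $\mu$ at level $p_1$. By Lemma 4, on $\Omega$ and outside an event of probability $o(1)$, the output satisfies
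$$|w_\mu|\ge p_*^{1/4},\qquad\|w_\perp\|_\infty=o(1),\qquad\|w\|_2\le C_0.\tag{16}$$

### D. Improving on the BABP denoiser

We now prove Theorem 2. Reserve $L=\lfloor\min(n,r)/4\rfloor$ rows as seeds. Let $I$ consist of the seeds and of the blocks of the cascade, with $p_*$ small enough that $|I|\le n/2$. Let $J$ be the complement of $I$. Run the cascade from $u=e_l$ for every admissible seed $l$. Each run costs $O(n^2)$ operations.

*Many columns are found.* With probability at least $c$, a row has one entry of modulus above $n^{1/\beta}/\kappa$ and all the others of modulus at most $n^{1/\beta}$. With probability $1-o(1)$ it is regular and satisfies $\|X_l\|_q\le n^{1/q}\log n$. When all this holds, $w=X_l/\sqrt r$ is aligned at level $p_1$. Indeed
$$\frac12-\frac1\beta<\frac\beta{16},\qquad\frac1q-\frac1\beta<\frac{\epsilon\beta}4,$$
where the first inequality is equivalent to $(\beta-4)^2>0$.

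The seeds are independent and point to uniformly distributed columns. By (16) and Markov's inequality, only $o(n)$ of the aligned runs fail, with probability tending to one. Hence at least $cn$ distinct columns are matched with distinct outputs that have $|w_\mu|\ge p_*^{1/4}$. This is the last assertion of the theorem.

*Bounding the operator norm.* Let $U_0$ be the $n\times L$ matrix of the outputs, with a zero column for each missing output. We have shown that, with probability tending to one, some signed partial permutation matrix $\Pi$ satisfies $\mathrm{Tr}\,\Pi^TX^TU_0/\sqrt r\ge c_1n$, for a constant $c_1>0$.

Obtain $U$ from $U_0$ by setting to zero the singular values above $R=2C_0/c_1$. Its columns $u_l$ have norm at most one and are supported on admissible rows of $I$. Also $\|U\|\le R$ and $\|U-U_0\|_*\le L/R$. Let $W=X^TU/\sqrt r$, with columns $w_l$. Then $\mathrm{Tr}\,\Pi^TW\ge c_1n/2$ on $\Omega$. Hölder's inequality gives
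$$\sum_l\|w_l\|_\beta^\beta\ge cn\quad\text{with probability }1-o(1).\tag{17}$$

*The estimator.* For $i\in J$ put $h_{il}=\sqrt n\,(YU)_{il}$. Let $A$ be the antisymmetric matrix supported on $J\times J$ with entries
$$A_{ij}=\frac1n\sum_l\big(h_{il}\sin(\omega h_{jl})-\sin(\omega h_{il})\,h_{jl}\big).$$
For small constants $\omega,\gamma>0$, define
$$\hat S=Y-\tilde{\mathcal D}(Y)-\gamma\,[\chi(Y),A].$$
The commutator is symmetric, and it is exactly orthogonal to $\tilde{\mathcal D}(Y)$. By Lemma 1,
$$\mathrm{MSE}(\hat S)\le\mathrm{MSE}_{\rm BABP}-2\gamma\,\mathbb E\,\mathrm{tr}\,Z[\chi(Y),A]+4\gamma^2B^2\|A\|_{L^2}^2+o(1).\tag{18}$$
It suffices to show that $\|A\|_{L^2}$ is bounded and that the expectation is bounded below by a positive constant.

*The quadratic term.* Let $\mathbb E_I$ denote expectation given $X_I$ and $Z_{II}$. Under it, the vectors $(h_{il})_l$ for $i\in J$ are i.i.d. and centered, with covariance $W^TW+\Delta U^TU$. Hence
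$$\mathbb E_I|A|^2\le\frac{4L}n\big(\|W\|^2+\Delta R^2\big).$$
Let $\Omega_I\supset\Omega$ be the event defined like $\Omega$ but with the rows of $I$ only. On $\Omega_I$ we have $\|W\|\le C_0R$. In all cases an admissible row satisfies $\|X_i\|_2^2\le r+T^2+\sqrt{nr}\,|Z_{ii}|$, so $\mathbb E\|W\|^4$ is polynomially bounded. By Lemma 3, $\|A\|_{L^2}=O(1)$ and $\|A\mathbb 1_{\Omega_I^c}\|_{L^2}\to0$.

*The linear term.* Up to $o(1)$ we may now restrict the expectation in (18) to $\Omega_I$ and, by Lemma 1, replace $\chi(Y)$ by $Y^\#$. We have
$$\mathrm{tr}\,Z[Y^\#,A]=\mathrm{tr}\,[Z,S^\circ]A=\frac2n\sum_{i\ne j\in J}\ \sum_kS^\circ_{ik}Z_{jk}A_{ij}.$$
The terms with $k\in J$ have mean zero, since $Z_{JJ}$ is independent of $S$, $A$ and $Z_{II}$. For $k\in I$ we use the conditional independence of rows $i$ and $j$, and integrate by parts in $Z_{jk}$. This gives
$$\mathbb E_I\,\mathrm{tr}\,Z[Y^\#,A]=\frac{2\Delta|J|(|J|-1)}{n^3}\sum_ld_l,\tag{19}$$
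where, for any $i\in J$,
$$d_l=\omega\|w_l\|_2^2\,\mathbb E_I\cos(\omega h_{il})-\mathbb E_I\big[(X_i\cdot w_l)\sin(\omega h_{il})\big].$$

Let $\varphi$ be the characteristic function of $\nu$, and let $\Gamma(y)=y^2+y\varphi'(y)/\varphi(y)$ for small $y$. By independence of the entries of $X_i$,
$$d_l=\frac1\omega\,e^{-\omega^2\Delta\|u_l\|_2^2/2}\,\Big(\prod_m\varphi(\omega W_{ml})\Big)\sum_m\Gamma(\omega W_{ml}).$$
The function $v(v-\sin v)$ is non-negative, and it is at least $1-\sin1$ for $|v|\ge1$. For $|y|\le1$ and $x\sim\nu$ we thus have
$$y^2\varphi(y)+y\varphi'(y)=\mathbb E[yx(yx-\sin yx)]-y^2(1-\varphi(y))\ge c|y|^\beta-y^4/2 .$$
Since $\beta<4$, it follows that $\Gamma(y)\ge c|y|^\beta$ near zero.

On $\Omega_I$ every $w_l$ has norm at most $C_0$. For a small fixed $\omega$ the product of the $\varphi$'s is at least $1/2$, and so $d_l\ge c\|w_l\|_\beta^\beta$ for every $l$. In particular the failed runs cannot contribute with the wrong sign. By (17) and (19), the expectation in (18) is at least a positive constant. Taking $\gamma$ small proves Theorem 2. ∎

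### E. Example: a sparse Pareto prior

We prove Theorem 3. Let $t_0=(3\rho)^{-1/2}$. Let $\nu$ be the symmetric law with mass $1-\rho$ at zero and
$$p(t)=\rho\,(t/t_0)^{-3}\quad\text{for }t\ge t_0 .$$
It has variance one and tail exponent $3$. We choose the constants in the following order: a small $\delta$, then $\rho$, then $\kappa$ and $p_*$, and finally two integers $\ell$ and $j_0$. Recall that $C_0$ does not depend on $\rho$.

*Seeds for almost all columns.* Reserve $\lfloor\delta n\rfloor$ seed rows, and take $p_*$ so small that the cascade uses at most $\delta n$ further rows. Run the cascade from every vector $\ell^{-1/2}\sum_{k\le\ell}\pm e_{i_k}$ supported on $\ell$ admissible seeds. There are $O(n^\ell)$ such vectors.

For column $1$, consider the $\ell$ seeds with the largest $|X_{i1}|$, with matching signs. If $\ell$ is large, then $\sqrt{r\ell}\,w_1\ge c\,\ell^{2/3}(\delta n)^{1/3}$ with probability at least $1-\delta/2$. The other coordinates $\sqrt{r\ell}\,w_m$ are sums of $\ell$ independent variables of law $\nu$. Such a sum has modulus above $s$ with probability at most $\ell\,p(s/2)+\ell^2p(s/(2\ell))^2$. Hence their maximum is at most $C(\ell n/\delta)^{1/3}$ with probability at least $1-\delta/2-o(1)$.

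With probability $1-o(1)$ these coordinates have $q$-norm at most $n^{1/q}\log n$, and the chosen seeds are regular by Lemma 3. For large $\ell$ this starting vector is therefore aligned at level $p_1$. Its run ends with (16) with probability at least $1-\delta-o(1)$.

*An overlap independent of $\rho$.* Append to each run finitely many steps, indexed by $y=2^{-j_0},\dots,\frac12,1$, with parameters
$$N=\lfloor\delta y^{1/6}n\rfloor,\qquad p=\rho y/8 .$$
They use at most $10\delta n$ rows. Put $a_0=\sqrt{\alpha\delta}/20$. Suppose that, before step $y$,
$$a\ge a_0(y/2)^{1/4},\qquad\|w_\perp\|_\infty=o(1),\qquad\|w\|_2\le C_0 .$$
We claim that, for small $\rho$, we have $a'\ge a_0y^{1/4}$ and $\|w'_\perp\|_\infty=o(1)$ with probability $1-o(1)$.

Let $t=t_0y^{-1/3}$, so that $\mathbb P(|x_1|>t)=8p$. Then $Q(at)\ge2p-o(1)$, and (10) gives $\theta>at$. By Lindeberg's theorem, $\zeta=h^{(1)}$ is asymptotically Gaussian with variance at most $C_0^2+\Delta$. Also $a^2t^2\ge a_0^2\,y^{-1/6}/(5\rho)$. If $\rho$ is small in terms of $\alpha,\Delta,\delta$ only, then for each $y\le1$ and large $n$,
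$$\mathbb P(\zeta>at/2)\le p/16\le Q(\theta)/4 .$$

Given $|x_1|$, the event $\{\mathcal R,h>\theta\}$ is at least as likely for positive $x_1$ as for negative $x_1$. When $x_1\le t/2$, it forces $\zeta>at/2$. Hence
$$b_1\ge\frac t2\big(Q(\theta)-2\,\mathbb P(\zeta>at/2)\big)\ge\frac t4\,Q(\theta).$$
By (11), the mean of $w'_1$ is at least $\sqrt{\alpha\delta/384}\;y^{1/4}-o(1)$. The density of $h^{(m)}$ is bounded, so (13) gives $|b_m|\le C|w_m|$. Since $p$ is now fixed, (12) gives $\mathbb E\|f\|_q^q=O(r^{1-q/2})$. This proves the claim.

Choose $j_0$ so large that (16) implies the hypothesis of the first of these steps. The run considered above then ends with $a\ge a_0$.

*Estimating the columns.* Let $J$ be the set of unused rows, whose complement has size at most $12\delta n$. Let $\theta_0=a_0t_0/2$. For each run, compute the fields $h_i$ of its final vector on $J$. Let $v_i=h_i\mathbb 1(|h_i|>\theta_0)$ for $i\in J$, and $v_i=0$ elsewhere.

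For a successful run, every non-zero entry satisfies $a|X_{i1}|\ge2\theta_0$. Thus, for $i\in J$,
$$(v_i-aX_{i1})^2\le4\zeta_i^2\,\mathbb 1(X_{i1}\ne0)+\zeta_i^2\,\mathbb 1(|\zeta_i|>\theta_0).$$
The variable $\zeta_i$ is independent of $X_{i1}$ and asymptotically Gaussian, and its $q$-th moment is bounded in $n$. For small $\rho$ and large $n$, the right side therefore has expectation at most $\delta a_0^2$.

Let $\mathcal V$ be the list of the non-zero vectors $v$, normalized to unit length. For the analysis only, form $\hat X$ by projecting each column of $X$ on the nearest line spanned by an element of $\mathcal V$, or on zero if the list is empty. Adding the contributions of $J$, of its complement and of the failure event gives $\mathbb E\|X-\hat X\|_F^2\le(14\delta+o(1))\,nr$. With probability at least $1-14\sqrt\delta-o(1)$, we thus have
$$\|X-\hat X\|_F^2\le\sqrt\delta\,nr,\qquad\|\hat X\|_F^2\le\|X\|_F^2\le2nr .$$
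These bounds imply $\|XX^T-\hat X\hat X^T\|_*\le3\delta^{1/4}nr$.

*Combining the candidates.* On this event $S$ belongs to the convex set
$$\mathcal C=\Big\{\frac{\sum_{v\in\mathcal V}c_vvv^T+V-r\mathbb 1}{\sqrt{nr}}\ :\ c_v\ge0,\ \sum_vc_v\le2nr,\ V=V^T,\ \|V\|_*\le3\delta^{1/4}nr\Big\}.$$
Let $\hat S$ be the Euclidean projection of $Y$ on $\mathcal C$. This set has polynomial diameter, and a linear function can be maximized on it by scanning $\mathcal V$ and diagonalizing one matrix. The Frank–Wolfe method therefore computes $\hat S$ to accuracy $1/n$ in polynomial time.

If $S\in\mathcal C$, the projection inequality gives
$$|\hat S-S|^2\le\mathrm{tr}\,Z(\hat S-S)\le\sqrt{\frac rn}\Big(4\max_{v\in\mathcal V}|v^TZv|+6\delta^{1/4}\|Z\|\Big).$$
The list $\mathcal V$ has polynomial size, is supported on $J$, and is independent of $Z_{JJ}$. So the maximum has expectation $O(\sqrt{\log n/n})$.

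To control the remaining event, return $Y$ instead of $\hat S$ whenever $|Y-\hat S|^2>2\Delta$. This does not occur if $S\in\mathcal C$ and $|Z|^2\le3\Delta/2$, and it bounds the error by $(|Z|+\sqrt{2\Delta})^2$ in all cases. The limiting error is therefore at most $C\delta^{1/4}$, where $C$ depends only on $\alpha$ and $\Delta$. Taking $\delta$ small proves Theorem 3. ∎

## VI. Conclusions

For symmetric priors, a finite variance makes the spectrum and the error of the BABP denoiser universal. The optimality of this denoiser at high noise requires more, namely a tail of order at most $t^{-4}\log t$. For power laws with exponent in $(2,4)$, a better estimator is available in polynomial time.

Several questions remain. Our constants are not optimized, and we have not treated asymmetric laws. We have no efficient estimator for general priors that violate (2), such as those with tail $t^{-4}\log^2t$. Finally, Theorems 2 and 3 concern laws with infinite moments. They leave untouched both the weak conjecture of [1] and the computational hardness suggested in [6] for light tails.

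## Appendix: two estimates on the rank-one model

### 1. The reconstruction threshold

Let $x\sim\nu$, let $\xi$ be an independent standard Gaussian, and let $\psi(s)=\mathrm{KL}(\sqrt s\,x+\xi\,\|\,\xi)$. The threshold of [8] is
$$\lambda_c=\sup\{\lambda:\ \psi(\lambda m)\le\lambda m^2/4\ \text{ for all }m\ge0\}.$$
We show that $\psi(s)\le CK(\nu)s^2$ with an absolute constant. This implies $\lambda_c\ge1/(4CK(\nu))$.

Put $\eta=K(\nu)s^2$ and $b=\sqrt s\,x$, and recall that $s^2\le27\eta$. If $\eta\ge e^{-4}$, the bound $\psi(s)\le s/2$ suffices. Otherwise let $u_0^2=\frac14\log(1/\eta)\ge1$. The definition of $K$ gives $\mathbb P(|b|\ge u)\le\eta u^{-4}\log(eu^4/\eta)$ for $u\ge1$. Integrating this bound yields
$$\mathbb E[b^2;\,|b|>u_0]\le C\eta\,u_0^{-2}\log(eu_0^4/\eta)\le C\eta .$$

Let $\tilde b$ be $b$ conditioned on $|b|\le u_0$. By (8) this event has probability at least $1/2$, and $\mathbb E\tilde b^4\le C\eta^{3/4}u_0$. The chi-square divergence of $\tilde b+\xi$ from $\xi$ is
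$$\sum_{k\ge1}\frac{(\mathbb E\tilde b^{2k})^2}{(2k)!}\le\frac{s^2}2+(\mathbb E\tilde b^4)^2e^{u_0^2}\le C\eta+C\eta^{5/4}u_0^2\le C\eta .$$
By convexity of the relative entropy, $\psi(s)$ is at most this divergence plus $\frac12\mathbb E[b^2;|b|>u_0]$. This proves the claim.

### 2. Proof of Lemma 2

Let $R=x\cdot x'/n$ be the overlap between the signal and a posterior sample. It has the same law as the overlap between two posterior samples. Theorem 10 of [8] states that $\mathbb E\langle R^4\rangle=O(n^{-2})$ for a bounded centered prior of variance one and any $\lambda<\lambda_c$, when the diagonal is not observed. The quantity $\mathbb E\langle R^4\rangle=n^{-4}\,\mathbb E\|\langle x^{\otimes4}\rangle\|_2^2$ is non-decreasing in $\lambda$. The bound therefore also holds along sequences $\lambda_n\to\lambda<\lambda_c$.

Observing the diagonal costs only a constant factor. After normalization, the diagonal is a standard Gaussian vector shifted by a vector of bounded norm. Its likelihood ratio $\Lambda_x$ thus has bounded Gaussian moments of every positive and negative order. The joint law of the signal $x'$ and a sample $x$ is reweighted by $\Lambda_{x'}\Lambda_x/\langle\Lambda\rangle\le\Lambda_{x'}\Lambda_x\langle\Lambda^{-1}\rangle$. The Gaussian expectation of this weight is bounded.

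Now let $\langle\cdot\rangle_-$ be the posterior of $(x_1,\dots,x_{n-1})$ given the leading principal submatrix of size $n-1$, and restrict $R$ to these coordinates. By the above, $\mathbb E\langle R^4\rangle_-=O(n^{-2})$.

Given these coordinates and $x_n=b$, the normalized last row is again a standard Gaussian vector with a bounded shift. Let $\Lambda_{b,x}$ be its likelihood ratio, and let $\mathbb E_0$ be the standard Gaussian expectation. Then
$$\mathbb E_0\,\Lambda_{b,x}\Lambda_{b',x'}=\exp\big(\lambda_nbb'R+\lambda_nb^2b'^2/(2n)\big).$$
Define
$$\mathcal N=\Big\langle x_1\int\sigma(b)\Lambda_{b,x}\,\nu(db)\Big\rangle_-,\qquad\mathcal Z=\Big\langle\int\Lambda_{b,x}\,\nu(db)\Big\rangle_- .$$
Bayes' rule gives $\mathbb E\langle x_1\sigma(x_n)\rangle^2=\mathbb E\,\mathbb E_0[\mathcal N^2/\mathcal Z]$.

The function $\sigma$ is odd and orthogonal to $b$. So the integral of the exponential above against $\sigma(b)\sigma(b')\nu(db)\nu(db')$ is $O(|R|^3+|R|/n)$. In $\mathbb E\,\mathbb E_0\,\mathcal N^2$, exchangeability allows us to replace $x_1x'_1$ by $nR/(n-1)$ before applying this bound. Hence
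$$\mathbb E\,\mathbb E_0\,\mathcal N^2\le C\,\mathbb E\langle R^4+R^2/n\rangle_-=O(n^{-2}).$$

By Jensen's inequality $\mathbb E_0\mathcal Z^{-4}\le C$, and therefore $\mathbb E_0[\Lambda_{b,x};\mathcal Z<\delta]\le C\delta^2$ for $\delta>0$. By the Cauchy–Schwarz inequality, $\mathcal N^2/\mathcal Z\le C\langle\int\sigma(b)^2\Lambda_{b,x}\,\nu(db)\rangle_-$. Splitting according to whether $\mathcal Z<\delta$, we obtain
$$\mathbb E\langle x_1\sigma(x_n)\rangle^2\le\frac C{n^2\delta}+C\delta^2 .$$
The choice $\delta=n^{-2/3}$ proves the lemma. ∎
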